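# Limits of Distributed Random Grouping under Collisions: Lower Bounds and Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Distributed Random Grouping (DRG) algorithm of Chen, Pandurangan and Xu, sensor nodes become leaders with a common probability, and each leader aggregates the values of the neighbors that hear its call without collision. We ask how far the running time bounds of DRG can be improved on $n$-node graphs with maximum degree at most $d$ and algebraic connectivity at least $a$, for large $d$. For fixed $\eta>0$ and $d^{-1+\eta}\le a\le d^{1-\eta}$, we construct graphs of logarithmic diameter on which delivering the maximum to all nodes takes $\Omega(\sqrt{(d\log d)/a}\,\log n)$ rounds. This holds even if the common probability is chosen anew in every round, with full knowledge of the graph and the past. A schedule that depends only on $d$ attains this bound whenever $a\le1$ or $n\ge d^2$. If the probability stays fixed and $a$ is below an absolute constant, the optimal worst-case time is instead $\Theta(d\log n/(\sqrt a\log d))$. For the average, the worst-case cost of reducing the variance by a constant factor is $\Theta(d+d/a)$ rounds, and the lower bound holds for every choice of leaders.

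**Index Terms:** Lower bounds, Randomized algorithms, Sensor networks, Radio networks, Aggregate, Algebraic connectivity, Rumor spreading.

## I. INTRODUCTION

A wireless transmission reaches all neighbors of its sender, but two simultaneous transmissions destroy each other at a common neighbor. An algorithm that computes aggregates by local broadcast must balance these effects. Distributed Random Grouping (DRG), due to Chen, Pandurangan and Xu [1], does so with a single parameter, the probability $p_g$ with which a node calls a group.

The analysis in [1] bounds the time to compute the average in terms of the algebraic connectivity $a(G)$, and then transfers the bound to the maximum. For general graphs of maximum degree $d$ it takes $p_g=1/d^2$. Both bounds are then a logarithmic factor times
$$\frac{d^3}{(1+\alpha)a(G)},\tag{1}$$
where $\alpha=a(G^2)/a(G)$ and $G^2$ joins nodes at distance at most two. No lower bound is given. It is therefore unclear how much of (1) is due to the analysis, how much to the choice of $p_g$, and how much to collisions.

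Our main result is a lower bound for the maximum that no tuning of $p_g$ avoids. Without collisions, flooding finishes within the diameter, which is $O(\sqrt{d/a(G)}\log n)$ [3]. We show that in the worst case DRG exceeds this bound by a factor of order exactly $\sqrt{\log d}$. The statement concerns large degrees, networks with at least $d^2$ nodes, and connectivities between $d^{-1+\eta}$ and $d^{1-\eta}$ for a fixed $\eta>0$.

Reaching this limit requires $p_g$ to change from round to round. For connectivity below an absolute constant, we also determine the best bound for a fixed $p_g$, which is the algorithm as stated in [1]. That bound is larger by a factor of order $\sqrt d/\log^{3/2}d$, and it is attained at $p_g=\Theta((\log d)/d)$. Finally, we determine the worst-case convergence rate for the average.

## II. RELATED WORK AND COMPARISON

The closest work is [1], whose potential argument adapts that of Ghosh and Muthukrishnan [4]. Chen and Hu [2] extended the upper bounds for the average to changing graphs. We know of no earlier lower bound for DRG beyond those that follow from distances in the graph.

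Computing the maximum is a form of rumor spreading. The push–pull protocol takes $O(\log n/\Phi)$ rounds on graphs of conductance $\Phi$ [5], which gives $O((d/a(G))\log n)$. Giakkoupis [6] proved a tight bound in terms of vertex expansion. These results concern independent calls that never collide, and they do not apply to DRG. We borrow two ideas from them: reversing time, and tracking the boundary of the informed set.

In radio networks, using geometrically spaced transmission probabilities is the Decay idea of Bar-Yehuda, Goldreich and Itai [7]. The principle that one round serves only a few scales of neighborhood size underlies the broadcast lower bounds of [8], [9] and the wireless expansion bounds of [10]. We use this principle too. In broadcast, however, uninformed nodes can stay silent, and polylogarithmic time suffices on graphs of logarithmic diameter [7]. In DRG they keep calling, and a value crosses an edge whichever endpoint leads. Our construction must obstruct both directions while preserving $a(G)$. This is the source of the square root of the logarithm.

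For the average, Spiro [11] bounds the rate of collision-free neighborhood averaging on regular graphs. Our lower bound for the average applies two known tools to DRG: the first-moment argument of Boyd et al. [12], and an inequality for products of projections used by Sen [13].

## III. OVERVIEW

The network is a connected graph $G=(V,E)$ with $n$ nodes. A node $v$ has degree $d_v$ and closed neighborhood $\Gamma[v]$. For $d\ge2$ and $a>0$, let $\mathcal G(d,a)$ be the class of graphs with maximum degree at most $d$ and $a(G)\ge a$. Table I lists the optimal worst-case number of rounds over this class, for large $d$.

**TABLE I.** Worst-case rounds of DRG

| Task | Choice of leaders | Rounds | Range |
|---|---|---|---|
| Maximum at all nodes | common $p_g$, may vary in time | $\Theta(\sqrt{(d\log d)/a}\,\log n)$ | $d^{-1+\eta}\le a\le d^{1-\eta}$, $n\ge d^2$ |
| Maximum at all nodes | common fixed $p_g$ | $\Theta\big(\frac{d\log n}{\sqrt a\log d}\big)$ | $a\le a_0$, an absolute constant |
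| Average, variance divided by 4 | arbitrary | $\Theta(d+d/a)$ | $a\le d$ |

The graph for the first row is a well-connected core with small cliques of many sizes attached. A clique can receive the maximum in two ways: it hears a leader in the core, or the core hears a leader in the clique. One value of $p_g$ makes the first way effective for only a few sizes. The second way serves all sizes at once, but is slow if few nodes of each clique touch the core. We choose the attachments so that the two ways are equally slow.

Section IV specifies the algorithms. Section V states and proves the results. Section VI discusses their scope, and Section VII concludes.

## IV. ALGORITHMS

Fig. 1 gives one round of DRG, with the collision rule used in [1, Section V]. Acknowledgements and group assignments are always delivered.

> 1. Each node independently becomes a leader with probability $p_g$. Let $L$ be the set of leaders. Each leader broadcasts a call.
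> 2. A node $u\notin L$ joins the leader $\ell$ if and only if $L\cap\Gamma[u]=\{\ell\}$. It then sends its value to $\ell$ and is called a *member*.
> 3. A leader and its members form a *group*. The leader broadcasts the maximum (DRG Max) or the average (DRG Ave) of the group, and the whole group adopts it.

Fig. 1. One round of DRG.

A *schedule* selects $p_g$ before each round. It may use the graph, the entire past, and randomness of its own. A *fixed* schedule always uses the same number. The *mixed* schedule draws $p_g$ independently in every round. With probability $1/2$ it takes $p_g=1/(2d)$. Otherwise it takes $p_g=2^{-i}$, with $i$ uniform in $\{1,\dots,I\}$ and $I=\lceil\log_2 2d\rceil$.

For DRG Max, a node is *informed* if it holds the maximum. Let $S_t$ be the informed set after $t$ rounds, and let $T$ be the first $t$ with $S_t=V$. Unless stated otherwise, $S_0$ is a single node, the *source*. The minimum is treated in the same way.

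## V. ANALYSIS

**Definition 1:** For $f\in\mathbb R^V$, the *potential* and the *energy* of $f$ are
$$\phi(f)=\min_{\mu\in\mathbb R}\sum_{v}(f_v-\mu)^2,\qquad \mathcal E(f)=\sum_{uv\in E}(f_u-f_v)^2 .$$
The algebraic connectivity $a(G)$ is the largest number such that $\mathcal E(f)\ge a(G)\phi(f)$ for all $f$.

Our main result is the first of the following three theorems.

**Theorem 2:** For every $\eta\in(0,1)$ there are $c>0$ and $d_0$ with the following property. If $d\ge d_0$ and $d^{-1+\eta}\le a\le d^{1-\eta}$, then $\mathcal G(d,a)$ contains arbitrarily large graphs of diameter $O(\log n)$, each with a source, such that under every schedule
$$\Pr\Big[T\le c\sqrt{\tfrac{d\log d}{a}}\,\log n\Big]\le\tfrac12 .$$

**Theorem 3:** There are absolute constants $c,a_0>0$ and $d_0$ with the following property. If $d\ge d_0$ and $a\le a_0$, then $\mathcal G(d,a)$ contains arbitrarily large graphs on which, for every fixed $p_g$, some source has
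$$\Pr\Big[T\le \frac{c\,d\log n}{\sqrt a\,\log d}\Big]\le\tfrac12 .$$

**Theorem 4:** Let $G\in\mathcal G(d,a)$. For every source, the following bounds hold with probability at least $1-1/n$.

1. If $a\le1$ or $n\ge d^2$, the mixed schedule has $T=O(\sqrt{(d\log d)/a}\,\log n)$.
2. If $a\le1$, the fixed schedule $p_g=(\ln d)/(20d)$ has $T=O(d\log n/(\sqrt a\log d))$.

The constructions use one outside fact: there are a constant $c_0\in(0,1]$ and arbitrarily large 3-regular graphs $X$ with $a(X)\ge c_0$ (see, e.g., [14]). By [3], such a graph on $N$ vertices has diameter $O(\log N)$.

For any graph $X$, let $X[b]$ be obtained by replacing each vertex with a clique of $b$ nodes, called a *block*, and joining adjacent blocks completely.

**Lemma 5:** $a(X[b])\ge b\min\{1,a(X)\}$.

*Proof:* Let $\bar f_x$ be the mean of $f$ on block $x$, and let $\Sigma$ be the sum of the squared deviations from the block means. Then $\phi(f)=\Sigma+b\,\phi(\bar f)$. The edges inside blocks have energy $b\Sigma$. By convexity, the remaining edges have energy at least $b^2\sum_{xy\in E(X)}(\bar f_x-\bar f_y)^2\ge b^2a(X)\phi(\bar f)$. ∎

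### A. Proof of Theorem 2

Let $b$ be the power of two with $d/10<b\le d/5$, and set
$$\lambda=11a,\qquad J=\lfloor\tfrac\eta4\log_2d\rfloor,\qquad r=\big\lceil\sqrt{\lambda b/J}\,\big\rceil,\qquad \theta=\sqrt{\lambda J/b}.$$
For $j=1,\dots,J$, set $s_j=b/2^j$ and $k_j=\lceil\lambda s_j/r\rceil$.

The range of $a$ gives $\lambda b\ge d^\eta$ and $\lambda/b\le110d^{-\eta}$. Also $s_J\ge bd^{-\eta/4}$. For large $d$ it follows that $r\le2\sqrt{\lambda b/J}\le3d^{1-\eta/2}$ and $\lambda s_J/r\ge d^{\eta/4}/2\ge1$. Hence, for $d\ge d_0(\eta)$,
$$\lambda\le c_0b,\qquad \lambda\le r\le s_J,\qquad \frac{\lambda s_j}{r}\le k_j\le\frac{2\lambda s_j}{r},\qquad \frac\lambda r\le\theta\le\frac1{12},\qquad \frac{Jr}b\le2\theta .\tag{2}$$
In particular $k_j\le s_j$ and $Jr\le\sum_js_j<b$.

Take $X$ as above with $N\ge d$ vertices. The *core* of $G$ is $X[b]$. For each block $C$ and each $j$, add a new clique $P$ of $s_j$ nodes, called a *petal of scale $j$*. Choose $r$ nodes of $P$ as its *ports* and $k_j$ nodes of $C$ as its *anchors*. Join every port of $P$ to every anchor of $P$.

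Core nodes have degree less than $4b+Jr<5b\le d$, and petal nodes have degree at most $b$. The diameter is $O(\log N)$, and $n<2bN\le N^2$. The source is any core node.

**Lemma 6:** $a(G)\ge a$.

*Proof:* Fix $f$, and write $\mu_B$ for its mean on a set $B$. Consider a petal $P$ of size $s$ at the block $C$, with port set $R$ and anchor set $A$ of size $k$. Let $\mathcal E_P$, $\mathcal E_C$ and $\mathcal E_{RA}$ be the energies of the edges inside $P$, inside $C$, and between $R$ and $A$.

Since $P$ is a clique, $\sum_{v\in P}(f_v-\mu_P)^2=\mathcal E_P/s$, and similarly for $C$. By convexity,
$$(\mu_P-\mu_R)^2\le\frac{\mathcal E_P}{sr},\qquad(\mu_R-\mu_A)^2\le\frac{\mathcal E_{RA}}{rk},\qquad(\mu_A-\mu_C)^2\le\frac{\mathcal E_C}{bk}.$$
Together with (2), these give
$$\sum_{v\in P}(f_v-\mu_C)^2=\frac{\mathcal E_P}s+s(\mu_P-\mu_C)^2\le\frac1\lambda\Big(4\mathcal E_P+3\mathcal E_{RA}+\frac{3r}b\mathcal E_C\Big).$$
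Each block has $J$ petals and $Jr<b$. The sum over all petals is therefore at most $4\mathcal E(f)/\lambda$.

Let $\mu$ be the mean on the core. By Lemma 5 and (2),
$$b\sum_C(\mu_C-\mu)^2\le\sum_{v\in\text{core}}(f_v-\mu)^2\le\mathcal E(f)/\lambda .$$
The petals of one block have fewer than $b$ nodes in total. Applying $(f_v-\mu)^2\le2(f_v-\mu_C)^2+2(\mu_C-\mu)^2$ to the petal nodes gives $\phi(f)\le(1+8+2)\mathcal E(f)/\lambda=\mathcal E(f)/a$. ∎

Say that a petal $P$ at the block $C$ is *opened* in a round if one of the following holds:

- some anchor of $P$ is a leader, and no node of $P$ is;
- some port of $P$ is a leader, and no node of $C$ is.

**Lemma 7:** A petal that has never been opened contains no informed node. If $\beta_j(p)$ is the probability that a round with $p_g=p$ opens a given petal of scale $j$, then $\sum_j\beta_j(p)\le6\theta\le1/2$ for every $p$.

*Proof:* A group that meets both $P$ and its complement contains a port and an anchor, one of which leads the other. If the port is the member, then $P$ contains no leader, because $P$ lies in the closed neighborhood of the port. If the anchor is the member, then $C$ contains no leader. This proves the first statement.

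By (2),
$$\beta_j(p)\le k_j\,p\,e^{-ps_j}+r\,p\,e^{-pb}\le2\theta\,ps_je^{-ps_j}+r/b .$$
We have $xe^{-x}\le2\int_{x/2}^xe^{-y}\,dy$, and the intervals $(ps_j/2,\,ps_j]$ are disjoint. Thus $\sum_jps_je^{-ps_j}\le2$, and $\sum_j\beta_j(p)\le4\theta+Jr/b\le6\theta$. ∎

*The proof of Theorem 2:* Let $U_j(t)$ count the petals of scale $j$ not opened in the first $t$ rounds, and put
$$\Psi_t=\sum_{j=1}^J\ln(1+U_j(t)).$$
Condition on the past and on the probability $p$ chosen for the next round. Petals of the same scale lie at different blocks, so their openings depend on disjoint sets of nodes. Hence $U_j(t+1)$ is binomial with parameters $U_j(t)$ and $1-\beta_j(p)$.

A binomial variable $B$ with parameters $U$ and $q>0$ satisfies
$$\mathbb E\frac{1+U}{1+B}=\frac{1-(1-q)^{U+1}}q\le\frac1q .$$
By Jensen's inequality, the $j$th term of $\Psi$ decreases in expectation by at most $-\ln(1-\beta_j(p))\le2\beta_j(p)$. Lemma 7 now gives $\mathbb E[\Psi_0-\Psi_t]\le12\theta t$ under every schedule.

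The sequence $\Psi_t$ is nonincreasing and $\Psi_0\ge J\ln N$. Moreover, $T\le t$ implies $\Psi_t=0$. By Markov's inequality,
$$\Pr[T\le t]\le\frac{12\theta t}{J\ln N}.$$
This is at most $1/2$ for $t\le\frac1{24}\sqrt{Jb/\lambda}\,\ln N$. Since $b/\lambda\ge d/(110a)$ and $\ln N\ge\frac12\ln n$, the theorem follows. ∎

### B. Proof of Theorem 3

We combine a sparse network, which is slow when $p_g$ is small, with a dense one, which is slow when $p_g$ is large.

Set $a_0=c_0/176$, $D=\lfloor\sqrt{a_0/a}\rfloor\ge1$ and $b=\lfloor d/4\rfloor$. Take $X$ as above, with $N$ large in terms of $d$ and $a$. Let $Y$ be obtained from $X$ by replacing each edge with a path of $D$ edges, so that $|Y|\ge ND$.

Fix a vertex $o$ of $X$, and put $k=D\lfloor\frac14\log_2N\rfloor$. Let $B$ be the ball of radius $2k$ around $o$ in $Y$. Then $|B|\le1+3D\sqrt N\le|Y|/2$.

The graph $G$ consists of a *thin part* $Y$ and a disjoint *thick part* $Y[b]$. Each thin node $y\notin B$ is also joined to one node of the thick block $y$. The maximum degree is at most $4b\le d$, and $n\le N^2$ for large $N$.

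**Lemma 8:** $a(G)\ge a$.

*Proof:* We first show that $a(Y)\ge1/K$, where $K=8D^2/c_0$. Let $f$ be a function on $Y$. Assign each interior vertex $y$ of a path to an endpoint $x(y)$ of that path, and each vertex of $X$ to itself. A vertex of $X$ receives at most $3D$ vertices. Cauchy–Schwarz along the paths gives
$$\sum_y(f_y-f_{x(y)})^2\le D^2\mathcal E_Y(f),\qquad \mathcal E_X(f)\le D\,\mathcal E_Y(f).$$
Centering at the mean over $X$, we get $\phi(f)\le(2D^2+6D^2/c_0)\mathcal E_Y(f)\le K\mathcal E_Y(f)$.

Now let $f$ be a function on $G$, with energy $\mathcal E$, thick mean $\mu$ and thin mean $\mu'$. By the above and Lemma 5, the potential of each part is at most $K\mathcal E$. The joining edges have distinct thick endpoints, so the thin nodes outside $B$ satisfy
$$\sum_{y\notin B}(f_y-\mu)^2\le2\mathcal E+2K\mathcal E\le4K\mathcal E .$$
They are at least half of the thin nodes. Therefore
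$$|Y|(\mu'-\mu)^2\le4\sum_{y\notin B}\big[(f_y-\mu')^2+(f_y-\mu)^2\big]\le20K\mathcal E .$$
Centering at $\mu$ gives $\phi(f)\le22K\mathcal E=D^2\mathcal E/a_0\le\mathcal E/a$. ∎

*The proof of Theorem 3:* Write $p=p_g$ and $p^*=(4\ln d)/b$. If $p\le p^*$, the source is the thin node $o$. Otherwise it is a node of the thick block $o$. In both cases, the nodes within distance $2k$ of the source lie in its own part and meet no joining edge.

Let $u$ be within distance $2k-2$ of the source. We claim that in one round, the expected number of other nodes in the group of $u$ is at most $\nu=12p^*$.

In the thin case, that group has at most four nodes and requires a leader in $\Gamma[u]$. The expectation is at most $3\cdot4p\le\nu$.

In the thick case, $u$ has a group mate only if some node of $\Gamma[u]$ is a member. Each such node has degree between $b$ and $d$, so it is a member with probability at most $de^{-pb}\le d^{-3}$. The expectation is at most $d(d+1)d^{-3}\le\nu$.

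If $T\le t$, the maximum travels farther than $2k$ from the source, and it moves at most two hops per round. So there are rounds $t_1<\dots<t_k\le t$ and nodes $v_0,\dots,v_k$, with $v_0$ the source, such that $v_i\ne v_{i-1}$ and these two nodes share a group in round $t_i$. The claim applies to $v_0,\dots,v_{k-1}$. Since rounds are independent, counting such sequences gives
$$\Pr[T\le t]\le\binom tk\nu^k\le(et\nu/k)^k .$$
This is at most $1/2$ for $t\le k/(2e\nu)$, and $k/\nu=\Omega(d\log n/(\sqrt a\log d))$. ∎

### C. Proof of Theorem 4

We apply Definition 1 to the times at which the nodes become informed. Throughout this subsection, the rounds are independent and identically distributed.

Let $\Delta\le d$ be the maximum degree of $G$. For $S\subseteq V$, let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. Define
$$h_v=\mathbb E\big[p_g(1-p_g)^{d_v}\big],\qquad w(S)=\sum_{v\in\partial S}\frac1{h_v}.$$
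Thus $h_v>0$ is the probability that $v$ joins a specified neighbor. A node with $k$ informed neighbors becomes informed in the next round with probability at least $kh_v$.

**Lemma 9:** Let $\chi_t\in\{0,1\}$ be determined by the first $t$ rounds, with $\sum_{t\ge0}\chi_t$ finite almost surely. Put $f_v=\sum_t\chi_t\mathbf 1[v\in S_t]$. Then, for every initial set,
$$\mathbb E\,\mathcal E(f)\le2\,\mathbb E\sum_t\chi_t\,w(S_t).$$

*Proof:* The sets $S_t$ increase, so $(f_u-f_v)_+=\sum_t\chi_t\mathbf 1[u\in S_t,\ v\notin S_t]$. Let $R_v(s)$ be the number of $t\ge s$ with $v\notin S_t$. Expanding the square gives
$$(f_u-f_v)_+^2\le2\sum_s\chi_s\mathbf 1[u\in S_s,\ v\notin S_s]\,R_v(s).$$
Sum over the neighbors $u$ of $v$. The term of index $s$ vanishes unless $v\in\partial S_s$. In that case it is $2\chi_skR_v(s)$, where $k$ is the number of neighbors of $v$ in $S_s$. These neighbors stay informed, so the conditional mean of $R_v(s)$ given the first $s$ rounds is at most $1/(kh_v)$. Summing over $v$ proves the lemma. ∎

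Let $Z$ be the number of nodes newly informed in one round, starting from the informed set $S$. Say that a schedule has *growth $(M,\kappa)$*, where $0<\kappa\le1$, if
$$\mathbb E\min\{Z,m\}\ge\min\{w(S)/M,\ \kappa m\}\quad\text{for all }S\text{ and all real }m\ge\Delta/2 .\tag{3}$$
The truncation at $m$ is needed because a single leader can inform many nodes at once.

**Lemma 10:** Fix $S$ and $p_g=p$. Let $F$ be a set of ordered pairs $(u,\ell)$ of adjacent nodes with $u\notin S$. Suppose that for each pair, with probability at least $pq$, the node $u$ joins $\ell$ and becomes informed. Then, for $m\ge\Delta/2$,
$$\mathbb E\min\{Z,m\}\ge\tfrac14q^2\min\{p|F|,m\}.$$
For $q=(1-p)^{2d}$ there is such a set with $|F|=\sum_{v\in\partial S}d_v$.

*Proof:* We may assume $F\ne\emptyset$. Let $Z'$ count the pairs whose event occurs, and put $x=p|F|$. A node joins at most one leader, so $Z'\le Z$. Also $\mathbb EZ'\ge qx$.

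If $n_\ell\le\Delta$ pairs have second entry $\ell$, then $Z'\le\sum_\ell n_\ell\mathbf 1[\ell\in L]$. Leaders are independent, so $\mathbb EZ'\le x$ and $\mathbb EZ'^2\le x^2+\Delta x$. By Cauchy–Schwarz,
$$\mathbb E\min\{Z,m\}\ge\mathbb E\frac{mZ'}{Z'+m}\ge\frac{m(\mathbb EZ')^2}{\mathbb E[Z'(Z'+m)]}\ge\frac{q^2mx}{x+3m}\ge\frac{q^2}4\min\{x,m\}.$$

For the last statement, take $v\in\partial S$ and fix an informed neighbor $y$ of $v$. Each neighbor $z$ of $v$ supplies one pair. If $z\in S$, use $(v,z)$, whose event occurs when $z$ is the only leader in $\Gamma[v]$. If $z\notin S$, use $(z,v)$, whose event occurs when $v$ is the only leader in $\Gamma[z]\cup\Gamma[y]$. The pairs are distinct, and each event has probability at least $p(1-p)^{2d}$. ∎

**Lemma 11:** The mixed schedule has growth $(4096\,Id,\ 1/128)$. The fixed schedule $p=(\ln d)/(20d)$ has growth $(512/p^2,\ p/64)$.

*Proof:* For the mixed schedule, the index $i$ with $2d_v\le2^i<4d_v$ shows that $h_v\ge1/(16Id_v)$. Thus $w(S)\le16I\sum_{v\in\partial S}d_v$. With probability at least $1/2$ the round uses $p=1/(2d)$, for which $(1-p)^{2d}\ge1/4$. Lemma 10 then gives
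$$\mathbb E\min\{Z,m\}\ge\frac1{128}\min\Big\{\frac{w(S)}{32Id},\ m\Big\}.$$

For the fixed schedule, $q=(1-p)^{2d}\ge e^{-4pd}=d^{-1/5}$, so $q^2\ge q^3\ge p$. Suppose $\partial S$ has $n_1$ nodes of degree at most $1/p$ and $n_2$ other nodes. The former have $h_v\ge p/4$, and the latter have $h_v\ge pq$. Hence $w=w(S)\le4n_1/p+n_2/(pq)$.

If $n_1\ge pw/8$, pair each of the $n_1$ nodes with an informed neighbor as its leader. Lemma 10, with $1/4$ in place of $q$, gives the lower bound $\min\{p^2w/512,\ m/64\}$.

Otherwise $p\sum_{v\in\partial S}d_v\ge n_2\ge pqw/2$. Lemma 10 gives the lower bound $\min\{pq^3w/8,\ q^2m/4\}\ge\min\{p^2w/8,\ pm/4\}$. ∎

**Lemma 12:** Assume growth $(M,\kappa)$. Let $S_0\neq\emptyset$, let $m\ge\Delta/2$ with $|S_0|+m\le n$, and let $\sigma$ be the first $t$ with $|S_t|\ge|S_0|+m$. Suppose $\gamma>0$ is such that $\mathcal E(f)\ge\gamma m\tau^2$ whenever $f$ equals a constant $\tau$ on $S_0$ and is nonzero at fewer than $m$ other nodes. Then
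$$\mathbb E\sigma\le2\sqrt{M/\gamma}+2/\kappa .$$

*Proof:* The time $\sigma$ is finite almost surely, because $G$ is connected. With $Z_t=|S_{t+1}\setminus S_t|$, we have $\sum_{t<\sigma}\min\{Z_t,m\}\le2m$.

Put $\chi_t=1$ if $t<\sigma$ and $w(S_t)\le\kappa mM$, and $\chi_t=0$ otherwise. Let $\tau=\sum_t\chi_t$. Applying (3) at each $t<\sigma$ gives
$$\frac1M\,\mathbb E\sum_t\chi_tw(S_t)+\kappa m\,\mathbb E[\sigma-\tau]\le2m .$$
In particular $\mathbb E[\sigma-\tau]\le2/\kappa$.

The function $f$ of Lemma 9 equals $\tau$ on $S_0$ and vanishes outside $S_{\sigma-1}$. Hence $\gamma m\,\mathbb E\tau^2\le\mathbb E\,\mathcal E(f)\le4Mm$, and $\mathbb E\tau\le2\sqrt{M/\gamma}$. ∎

*The proof of Theorem 4:* Assume growth $(M,\kappa)$, and put $W=\sqrt{M/a}+1/\kappa$. We show that $T=O(W\log n)$ with probability at least $1-1/n$, provided that $a\le1$ or $n\ge d^2$. Both parts then follow from Lemma 11 and the bound $a\le a(G)\le2d$.

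*Step 1: doubling.* Suppose $\Delta/2\le|S_0|\le n/3$, and take $m=|S_0|$. A function as in Lemma 12 equals $\tau$ at $m$ nodes and vanishes at $m$ or more other nodes. Its potential is at least $m\tau^2/2$, so the lemma applies with $\gamma=a/2$. By Markov's inequality, the informed set doubles within $O(W)$ rounds with probability at least $1/2$.

*Step 2: finishing.* Suppose $|S_0|\ge n/3$, and write $U_t=V\setminus S_t$. Letting $m\to\infty$ in (3) gives $w(S)\le M\,\mathbb EZ$. Apply Lemma 9 with $\chi_t=\mathbf 1[t<\tau]$ and $\tau=\lceil\sqrt{12M/a}\,\rceil$. It gives $\mathbb E\,\mathcal E(f)\le2M|U_0|$.

On the other hand, $f$ equals $\tau$ on $S_0$ and vanishes on $U_\tau$. So $\phi(f)\ge\tau^2|S_0||U_\tau|/n\ge\tau^2|U_\tau|/3$. It follows that $\mathbb E|U_\tau|\le|U_0|/2$.

Repeat Step 1 using a Chernoff bound, and then repeat Step 2 using Markov's inequality. We obtain $t^*=O(W\log n)$ such that any initial set of at least $\Delta/2$ nodes informs all of $V$ within $t^*$ rounds, except with probability $n^{-3}$.

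*Step 3: starting from one node.* Say that a set $A$ *reaches* a set $B$ in $t$ rounds if $S_0=A$ leads to $S_t\cap B\ne\emptyset$. Sharing a group is a symmetric relation, and reversing the order of the $t$ rounds preserves their distribution. So this event has the same probability as the event that $B$ reaches $A$.

Suppose $n\ge d^2$. Fix $\Delta$ disjoint sets of $\Delta$ nodes each. Each reaches the source in $t^*$ rounds, except with probability $n^{-3}$. By reversal, the source reaches all of them except with probability $\Delta n^{-3}$. At least $\Delta$ nodes are then informed, and $t^*$ further rounds suffice.

Suppose instead that $a\le1$. Let $v^*$ have degree $\Delta$, and take $S_0=\{v^*\}$ and $m=\Delta/2$. A function as in Lemma 12 vanishes at more than $\Delta/2$ neighbors of $v^*$, so the lemma applies with $\gamma=1\ge a$. After enlarging $t^*$ by a constant factor, $v^*$ alone informs all of $V$ within $t^*$ rounds, except with probability $n^{-3}$. By reversal, the source reaches $v^*$ within $t^*$ rounds with the same guarantee.

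In both cases $\Pr[T>2t^*]\le(\Delta+1)n^{-3}\le1/n$. ∎

### D. The DRG Ave algorithm

Let $\phi_t$ be the potential of the values after $t$ rounds, and put $\Lambda=d+d/a$.

**Theorem 13:**

1. On every $G\in\mathcal G(d,a)$, DRG Ave with $p_g=1/(2d)$ satisfies $\mathbb E\phi_t\le(1-\frac1{8\Lambda})^t\phi_0$. A round uses at most $n$ transmissions in expectation.
2. Let $d\ge1280$ and $a\le d$. There are $G\in\mathcal G(d,a)$ and initial values such that every sequence of leader sets needs $\Omega(\Lambda)$ rounds and $\Omega(n\Lambda)$ transmissions to reach $\phi_t\le\phi_0/4$.
3. On the same instance, let the leader sets be drawn independently from any one distribution, and let $0<\delta<1$. Then $\mathbb E\phi_t\le\delta\phi_0$ requires $\Omega(\Lambda\log\frac1\delta)$ rounds and $\Omega(n\Lambda\log\frac1\delta)$ expected transmissions.

*Proof of part 1:* Let $x$ be the current values, let $m_v$ be their mean on $\Gamma[v]$, and put
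$$Q=\sum_v\sum_{u\in\Gamma[v]}(x_u-m_v)^2=\sum_v\frac1{d_v+1}\sum_{\{j,k\}\subseteq\Gamma[v]}(x_j-x_k)^2 .$$
A group $g$ lowers the potential by $|g|^{-1}\sum_{\{j,k\}\subseteq g}(x_j-x_k)^2$. Two given nodes of $\Gamma[v]$ both lie in a group led by $v$ with probability at least $p_g(1-p_g)^{2d}\ge1/(8d)$. The expected decrease is therefore at least $Q/(8d)$. Unlike the estimate in [1], this one includes partial groups.

Put $y_v=(x_v+m_v)/2$. On an edge $uv$,
$$y_u-y_v=\tfrac12\big[(x_u-m_v)-(x_v-m_u)\big].$$
Hence $\mathcal E(y)\le Q/2$. Also $\|x-y\|^2\le Q/4$. It follows that
$$\phi(x)\le2\phi(y)+2\|x-y\|^2\le(1/a+1/2)\,Q,$$
which gives the stated rate. A leader accounts for at most $d+2$ transmissions, and $np_g(d+2)\le n$.

*Proof of parts 2 and 3:* A round with leader set $L$ acts as an orthogonal projection $P_L$. Let $\mathrm{tx}(L)\le n$ be the number of leaders and members, all of which transmit. We exhibit a graph and a unit vector $x$ of mean zero with
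$$\|x-P_Lx\|^2\le\frac{640\,\mathrm{tx}(L)}{n\Lambda}\quad\text{for all }L.\tag{4}$$

If $a\ge1$, take $G=K_{d,d}$, which has $a(G)=d$. Let $x$ equal $1/\sqrt n$ on one side and $-1/\sqrt n$ on the other. A leader has members only if it is the sole leader on its side. In that case all $d$ nodes of the other side transmit. So at most two groups have members, and each contributes at most $4/n$ to the left side of (4). Since $\Lambda\le2d$, (4) holds.

If $a<1$, put $b=\lfloor d/3\rfloor$ and $D=\lfloor\sqrt{b/a}\rfloor$. Take $G=Y[b]$, where $Y$ is the path on $D$ vertices. Since $a(Y)=2-2\cos(\pi/D)\ge4/D^2$, Lemma 5 gives $G\in\mathcal G(d,a)$. Let $x=\sqrt{2/n}\cos(\pi(i-\frac12)/D)$ on block $i$. Comparing each member with its leader gives $\|x-P_Lx\|^2\le2\pi^2\mathrm{tx}(L)/(nD^2)$. Since $D^2\ge d/(16a)\ge\Lambda/32$, (4) holds again.

Let $x_0=x$ and $x_t=P_{L_t}x_{t-1}$. By orthogonality, as in [13],
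$$\|x-x_t\|^2=\|x-P_{L_t}x\|^2+\|P_{L_t}(x-x_{t-1})\|^2\le\sum_{i\le t}\|x-P_{L_i}x\|^2 .$$
If $\|x_t\|\le1/2$, the left side is at least $1/4$. Then (4) gives $nt\ge\sum_i\mathrm{tx}(L_i)\ge n\Lambda/2560$. This proves part 2.

For part 3, the matrix $\bar P=\mathbb EP_L$ is positive semidefinite. By (4),
$$\zeta:=1-\langle x,\bar Px\rangle\le\frac{640\,\mathbb E\,\mathrm{tx}(L)}{n\Lambda}\le\frac12 .$$
Jensen's inequality, applied to $x_t$ and then to the spectral decomposition of $\bar P$, gives
$$\mathbb E\phi_t\ge\langle x,\bar P^tx\rangle^2\ge(1-\zeta)^{2t}\ge e^{-4\zeta t}.$$
Thus $\mathbb E\phi_t\le\delta$ forces $nt\ge t\,\mathbb E\,\mathrm{tx}(L)\ge n\Lambda\ln(1/\delta)/2560$. ∎

By part 1 and Markov's inequality, all values are within $\varepsilon$ of the average after $\lceil16\Lambda\ln(\phi_0/\varepsilon^2)\rceil$ rounds, with probability at least $1-\varepsilon^2/\phi_0$. So the factor (1) can be replaced by $d+d/a(G)$.

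## VI. PRACTICAL CONSIDERATIONS

The schedules in our upper bounds need only a bound $d$ on the degrees. The mixed schedule also needs a random sequence shared by all nodes, which can be stored before deployment. We have not optimized the constants.

Theorems 2 and 3 use two features of the model: all nodes share one value of $p_g$ in each round, and colliding calls are lost. They do not cover probabilities that differ between nodes, or a lower layer that resolves collisions. They also concern the time to inform every node, whereas [1] allows a prescribed fraction to remain uninformed.

The lower bounds of Theorem 13 do allow probabilities that differ between nodes. They show that the advantage over gossip observed in the simulations of [1] depends on the topology. On $K_{d,d}$, averaging along one uniformly random edge lowers the expected potential by at least a fraction $1/n$. Pairwise gossip therefore divides the expected potential by four with $O(n)$ transmissions, while DRG needs $\Omega(n^2)$ under any choice of leaders.

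## VII. CONCLUSION

We have determined the worst-case running time of DRG up to constant factors, in the ranges of Table I. For the maximum, the dependence on the algebraic connectivity improves from $1/a$ to $1/\sqrt a$. The dependence on the degree improves to $d/\log d$ with a fixed grouping probability and to $\sqrt{d\log d}$ with a varying one. Neither can be improved further.

Two questions remain open. One is the exact logarithmic factor for varying schedules when $a$ lies outside the range of Theorem 2. The other is whether probabilities that depend on a node's own degree remove the factor $\sqrt{\log d}$.
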